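# Tight Query Bounds for Hidden Data Sources with Prescribed Term Degrees and Document Length

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many keyword queries are needed to measure a hidden data source with relative error $\varepsilon$. The term degrees are prescribed, up to the removal of half the terms in each dyadic range. Document lengths are within a constant factor of $\ell$, the random walk has relaxation time at most $t$, and the seed is a most frequent term. We define a number $n^*$, essentially determined by the nominal number of documents and every $\ell$-th term degree, and show that $O(tn^*)$ queries suffice to count the documents. We prove that every adaptive algorithm needs $\Omega(tn^*)$ queries. This holds for every degree sequence in which terms of degree one carry at most half the edges, provided $\varepsilon$ is small, $n^*$ exceeds a large multiple of $\varepsilon^{-2}$, and $t$ lies between a constant and an explicit threshold. For Zipf's law with $N$ terms and offset $\alpha$, when $\alpha\le\ell\le c\,\alpha\ln N$ and $\ell,t,1/\varepsilon\le N^c$, counting documents costs $\Theta\big(t\ln N/(\varepsilon^2(\ell/\alpha+\ln(1/\varepsilon)))\big)$ queries. Vocabulary size and average term degree cost $\Theta(t\ln N/\varepsilon^2)$, so the harmonic mean estimator is optimal there up to a constant.

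**Keywords** Hidden data source, random walk, query complexity, lower bound, capture-recapture, Zipf's law.

## 1 Introduction

A collection behind a search box reveals itself one query at a time. Since providers ration queries, anyone measuring the collection needs to know whether a cheaper method could exist.

Wang, Liang and Lu [1] measure such a collection by a random walk on its document-term graph. From the degrees of $n$ visited nodes they compute

$$\widehat{\langle d\rangle}_H=n\Big[\sum_{i=1}^n 1/d_{x_i}\Big]^{-1},\qquad \widehat N=(\widehat\gamma^2+1)\binom n2\frac1{\#\text{collisions}},\tag{1}$$

where $\gamma$ is the coefficient of variation of the degrees. Treating the samples as independent, they show that under Zipf's law the first estimator needs a sample size logarithmic in the vocabulary. The second, applied to documents of similar length, sees no collision until the sample size is about the square root of their number.

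To ask how far these results can be improved, we need lower bounds that respect the two regularities observed in [1]: term degrees follow a given law, and document lengths vary little. The bounds must also allow an algorithm to leave the walk and to read every term of a downloaded document.

Our answer has the form of a capture-recapture experiment. Let $d_1\ge d_2\ge\cdots$ be the term degrees, $\ell$ the document length and $M=\sum_i d_i/\ell$. Keep only every $\ell$-th term, and choose $n$ so that

$$\sum_{k\ge0}\min\Big\{\frac{n\,d_{k\ell+1}}{M},\Big(\frac{n\,d_{k\ell+1}}{M}\Big)^2\Big\}=\frac1{\varepsilon^2}.\tag{2}$$

In the range described in the abstract, the optimal cost of counting the documents is this $n$ times the relaxation time, up to constants.

The contributions are as follows.

- We prove a lower bound against all adaptive algorithms for a prescribed degree sequence, document length, relaxation time and accuracy (Theorem 2). It requires that degree-one terms carry at most half the edges, and that the parameters satisfy condition (7).
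- We give an estimator that attains the bound from a most frequent seed, knowing only its query budget (Theorem 1).
- For bounded document length, we locate the point at which a crawler stops paying the full relaxation time per sample (Corollary 1).
- For Zipf's law, in the parameter range of Theorem 3, we show that the harmonic mean cannot be improved by more than a constant. At fixed $t$ and $\varepsilon$, the square-root cost of counting documents falls to at most logarithmic, and we find its exact order.

Section 2 reviews earlier bounds and Section 3 defines the model. Sections 4 and 5 state the upper and lower bounds, and Section 6 explains them and their limits. Proofs are in the appendix.

## 2 Related work

### 2.1 Average degree estimation

Dasgupta et al. [2] and Beretta et al. [3] estimate the average degree with additional sampling oracles. For crawlers, Chierichetti and Haddadan [4] prove that a constant-factor estimate needs $\Omega(t_{\rm mix}d_{\rm avg})$ queries. Their graphs are built for the purpose and have superlogarithmic average degree. Theorem 3 gives a bound of this shape on Zipf sources, together with the factor $\varepsilon^{-2}$.

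### 2.2 Population size estimation

Let $p$ be the degree-proportional distribution. Katzir et al. [5] estimate the number of nodes from $O(\varepsilon^{-2}(1/\|p\|_2+d_{\rm avg}))$ independent samples. Kanade et al. [6] prove a matching bound for a prescribed degree sequence at constant accuracy. Their bound contains no mixing factor, and they ask whether crawlers must pay one.

Ben-Hamou et al. [7] estimate the number $m$ of edges, up to a constant factor, in $O(t_{\rm rel}^{3/4}\sqrt{m/d_{\min}})$ steps. Their lower bounds concern worst-case graphs and algorithms that only observe random walks. Theorem 2 applies to arbitrary crawlers, and gives the full factor $t_{\rm rel}$ for each degree sequence in its range.

For independent weighted samples, Beretta and Tětek [8] study the worst-case cost of estimating the total weight. Bhattacharya et al. [9] give an instance-wise upper bound with leading term $1/(\varepsilon^2\|p\|_2)$. They also give a lower bound $1/(\varepsilon\|p\|_2)$ for instances with boundedly many distinct weights. For $\ell=1$ our $n^*$ lies between these expressions, up to constants, and can differ in order from both (Example 2). None of these bounds involves document length.

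### 2.3 Origin of the methods

Our estimator measures how often a set of known weight is hit. This is the principle of sample-resample [10], of query pools [11] and of [9]. In the lower bound, placing gadgets on a random expander follows [7], and hiding rare exits follows [4]. Comparing a population with a slightly smaller one follows [8, 9]. The new ingredients are a construction that realizes a given term degree sequence with nearly equal document lengths, and a comparison that handles all degree scales at once under adaptive queries.

## 3 Problem definition

A *source* is a connected simple bipartite graph $G=(D,T,E)$ of documents and terms. The length $|x|$ of a document is its degree. An algorithm is given a seed term and has two queries, each of unit cost:

- $\mathrm{Count}(i)$ returns the degree of term $i$.
- $\mathrm{Fetch}(i,r)$ returns the identifier and all terms of the $r$-th document containing $i$, in a fixed but arbitrary order.

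Only the seed and terms of fetched documents may be queried.

One step of the walk of [1] chooses a uniform term of the current document and then a uniform match of that term. It costs two queries. The document chain has stationary law $\pi(x)=|x|/|E|$. The document and term chains are reversible, have nonnegative spectra, and share their second eigenvalue $\lambda_2$. Put $t_{\rm rel}=1/(1-\lambda_2)$.

We use three standard facts [12]. If $t_{\rm rel}\le t$, a stationary run satisfies

$$\operatorname{Var}\Big(\frac1m\sum_{j=1}^m f(X_j)\Big)\le\frac{2t}{m}\,\mathbb E f^2.\tag{3}$$

A start with density at most $B$ relative to stationarity is within total variation $e^{-m/t}\sqrt B$ of it after $m$ steps. Finally, $t_{\rm rel}\le t$ if and only if every $g:D\to\mathbb R$ satisfies

$$\min_a\sum_x|x|(g_x-a)^2\le t\,\mathcal E(g),\qquad \mathcal E(g)=\sum_{i\in T}\min_a\sum_{x\ni i}(g_x-a)^2.\tag{4}$$

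A *profile* is a sequence $\mathbf d=(d_1\ge\dots\ge d_N)$ of positive integers. *Band* $j$ consists of its entries in $[2^j,2^{j+1})$. A *thinning* of $\mathbf d$ is a subsequence that keeps $d_1$ and at least half of every band. Some such freedom is needed, since an exactly known profile would reveal $|T|$ and $|E|$.

For a positive integer $\ell$, the class $\mathcal C(\mathbf d,\ell,t)$ consists of the sources such that:

- the term degrees are a thinning of $\mathbf d$;
- all document lengths lie in $[\ell,40\ell]$;
- $t_{\rm rel}\le t$, and the seed has degree $d_1$.

Let $Q_X$ be the least query budget with which some randomized algorithm estimates the quantity $X$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, on every source in the class. The algorithm may know $\mathbf d,\ell,t$ and $\varepsilon$.

Put $\tau=\sum_i d_i$, $M=\tau/\ell$ and $p_i=d_i/M$. Define

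$$h(n)=\sum_i\frac{d_i}{\tau}\min\{1,np_i\},\qquad H(n)=p_1+h(n),\tag{5}$$

and let $n^*$ be the solution of

$$n^*H(n^*)=\varepsilon^{-2}.\tag{6}$$

Section 6 shows that $n^*$ is within a factor two of the solution of (2). Throughout, $c$ and $C$ denote small and large absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

**Example 1 (Equal degrees)** If all degrees are equal and $N/\ell\ge\varepsilon^{-2}$, then $n^*\asymp\varepsilon^{-1}\sqrt{N/\ell}$.

**Example 2 (Power law)** Let $\ell=1$ and $d_i=\lfloor Ai^{-s}\rfloor$, with fixed $1/2<s<1$, $A\ge 2N^s$ and $N\ge\varepsilon^{-2}$. With $y=nN^{s-1}\in[1,N^s]$, the quantity $nH(n)$ has order $y^{1/s}$. Hence $n^*$ has order $N^{1-s}\varepsilon^{-2s}$, with constants depending on $s$, while $1/\|p\|_2$ has order $N^{1-s}$.

## 4 Estimators

The estimator marks the terms seen by one walk and recaptures them with another. Counting every marked term would cost an extra factor $\ell$, so their total degree is itself estimated.

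**Algorithm 1: Term recapture**

*Input:* a seed $s$ and an integer $m$.

1. Obtain the degree $d_s$ and the length $\ell_0$ of the first match of $s$.
2. From a uniform match of $s$, walk $2m$ steps and keep the last $m$ documents $X_1,\dots,X_m$. Let $\nu_i$ be the number of these that contain $i$. Put $S=\{i:\nu_i>0\}$ and $I=\sum_i\nu_i$.
3. Draw $m$ terms independently with probabilities $\nu_i/I$ and count them. Let $\widehat W$ be the mean of the values $Id_i/\nu_i$.
4. Obtain $Y_1,\dots,Y_m$ as in step 2, independently. Let $\bar F$ be the mean over these documents of
$$F(x)=\big(\ell_0\mathbf 1[s\in x]+|x\cap S|\big)/|x|.$$
5. Return $\widehat{|E|}=(\ell_0d_s+\widehat W)/\bar F$ and $\widehat{|D|}=\widehat{|E|}\cdot\frac1m\sum_j1/|Y_j|$.

**Theorem 1** *Let $\varepsilon\le1/2$ and $m\ge Ctn^*$. On every source in $\mathcal C(\mathbf d,\ell,t)$, Algorithm 1 uses $O(m)$ queries, and with probability at least $0.9$ both outputs have relative error at most $\varepsilon$. In particular, $Q_{|D|},Q_{|E|}=O(tn^*)$.*

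*Proof* See Section 8.1.

## 5 Lower bounds

### 5.1 General profiles

**Theorem 2** *Let $\varepsilon\le c$ and $t\ge C$. Let $\mathbf d$ be any profile with at most $\tau/2$ entries equal to one. If*

$$\frac C{\varepsilon^2}\le n\le\min\Big\{n^*,\ \frac1\varepsilon\sqrt{\frac Mt},\ \frac M{t\ln t}\Big\},\tag{7}$$

*then $Q_{|D|},Q_{|E|}\ge c\,tn$. In particular, $Q_{|D|}\asymp Q_{|E|}\asymp tn^*$ whenever $n=n^*$ satisfies (7).*

*Proof* See Sections 8.2–8.5.

For short documents, the square root in (7) marks a real change of behaviour.

**Corollary 1** *Let $\ell=1$ and $\varepsilon\le c$. Suppose that at most $\tau/2$ entries equal one, that $n^*\ge C\varepsilon^{-2}$, and that $C\le t\le c\,\varepsilon^2\tau/\ln^2\tau$. Then*

$$Q_{|D|}\asymp Q_{|E|}\asymp\min\{tn^*,\ \sqrt{t\tau}/\varepsilon\}.$$

*Proof* See Section 8.6.

### 5.2 Zipf's law

Let $\langle d\rangle=|E|/|T|$ be the average term degree of the source.

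**Theorem 3** *Let $d_i=\lfloor A/(\alpha+i)\rfloor$ for $i\le N$, with $A\ge N+\alpha$. Suppose that*

$$1\le\alpha\le\ell\le c\,\alpha\ln N,\qquad \ell\le N^c,\qquad C\le t\le N^c,\qquad N^{-c}\le\varepsilon\le c.$$

*Then*

$$Q_{|D|}\asymp Q_{|E|}\asymp\frac{t\ln N}{\varepsilon^2\big(\ell/\alpha+\ln(1/\varepsilon)\big)},\qquad Q_{|T|}\asymp Q_{\langle d\rangle}\asymp\frac{t\ln N}{\varepsilon^2}.$$

*The bound for $\langle d\rangle$ is attained by the harmonic mean in (1), computed along one walk after a burn-in.*

*Proof* See Section 8.7.

## 6 Discussions

**Why every $\ell$-th term.** A document has room for $\ell$ terms of similar degree that nearly always occur together. Recapturing all of them then tells little more than recapturing one. The hard sources are built in this way, and Theorem 1 shows that no arrangement is substantially worse.

To compare (2) and (6), let $f(p)=p\min\{1,np\}$ and $B(n)=\sum_{k\ge0}f(p_{k\ell+1})$. Equation (2) reads $nB(n)=\varepsilon^{-2}$. By monotonicity,

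$$\max\{h(n),f(p_1)\}\le B(n)\le f(p_1)+h(n)\le H(n).$$

At $n=n^*$ with $\varepsilon\le 1/2$, either $h\ge H/2$, or $p_1\ge H/2$ and hence $f(p_1)=p_1$. So $B(n^*)\ge H(n^*)/2$, and the solution of (2) lies in $[n^*,2n^*]$.

**When mixing must be paid for.** For $\ell=1$, (5) gives $1/(2\varepsilon\|p\|_2)\le n^*\le1/(\varepsilon^2\|p\|_2)$. At fixed accuracy, the two expressions in Corollary 1 therefore meet when $t$ has order $\sum_i d_i^2/\tau$. This is the mean degree seen by the walk, written $\langle d^W\rangle$ in [1]. Below it, each sample costs the full relaxation time. Above it, an elementary breadth-first crawl saves queries. Our queries simulate degree and neighbour queries, so this answers the question of [6] for these bipartite classes, in terms of relaxation time.

**What is not proved.** If a stop word occurs in a constant fraction of the documents, then $n^*\asymp\varepsilon^{-2}$. Theorem 1 still applies, but our lower bounds do not. They are worst-case bounds within a class, so sources whose terms occur independently may be easier. Document lengths of unbounded ratio are not covered. For long documents and $t$ beyond the range in (7), our bounds do not match.

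## 7 Conclusions

In the range of Theorem 2, the cost of counting hidden documents is the relaxation time multiplied by a recapture sample size, which is read from every $\ell$-th term degree. On the Zipf classes of Theorem 3, this settles how far the estimators in (1) can be improved. The harmonic mean has the optimal order. Counting documents by their collisions does not, and recapturing terms attains the optimum.

## 8 Appendix

### 8.1 Proof of Theorem 1

Within a band, $d_i\min\{1,np_i\}$ varies by a factor of at most four. A thinning keeps $d_1$ and does not increase $\tau$, so it reduces $H$ by a factor of at most eight. It therefore increases $n^*$ by a factor of at most eight. Since the algorithm does not use $\mathbf d$, we may assume that the source has degrees exactly $\mathbf d$.

Put $n=m/t\ge Kn^*$, with $K$ a large constant. Write $H=H(n)$, $h=h(n)$ and $\phi_i=\min\{1,np_i\}$. Then $nH\ge K\varepsilon^{-2}$. Also $H\le2$, because $d_1\le|D|\le M$.

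*Burn-in.* A uniform match of the seed has density at most $1/p_1$ relative to $\pi$. Since $1\le nH\le n(n+1)p_1$, each retained run is within total variation $(n+1)e^{-n}\le0.01$ of a stationary run. We treat both as stationary.

Let $u_i=\pi\{x:i\in x\}$, so that $p_i\le u_i\le40p_i$. Let $W=\sum_{i\in S}d_i$. Note that $h=\ell^{-1}\sum_ip_i\phi_i$.

*The marked weight is large.* We claim that, with probability at least $0.98$,

$$\ell_0d_1+W\ge c\,\tau H.\tag{8}$$

If $h<H/2$, this follows from $\ell_0d_1\ge\tau p_1$. Otherwise let $Z=(\ell m)^{-1}\sum_i\phi_i\nu_i$. This is the sample mean of a function with values in $[0,40]$, and $\mathbb EZ\ge h$. By (3) and Chebyshev's inequality,

$$\mathbb P(Z<h/2)\le C/(nh)\le0.01.$$

By Cauchy–Schwarz,

$$Z^2\le\frac W\tau\,R,\qquad R=\frac1\ell\sum_i\frac{\phi_i^2(\nu_i/m)^2}{p_i}.$$

Equation (3) gives $\mathbb E(\nu_i/m)^2\le C(p_i^2+p_i/n)$. Since $\phi_i\le1$ and $\phi_i/n\le p_i$, we obtain $\mathbb ER\le Ch$. Markov's inequality now proves (8).

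*The marked weight is estimated accurately.* By (3), $\mathbb P(\nu_i<mu_i/2)\le8/(nu_i)$. Since $m\ge n$,

$$\mathbb E\big[\mathbf 1[\nu_i>0]/\nu_i\big]\le\min\{1,10/(np_i)\}.$$

Given the first walk, $\widehat W$ has mean $W$ and variance at most $(I/m)\sum_{i\in S}d_i^2/\nu_i$. Moreover $I\le40\ell m$. Therefore

$$\mathbb E(\widehat W-W)^2\le40\ell\sum_i\frac{10Md_i\phi_i}{n}=\frac{400\tau^2h}n\le\frac{400(\tau H)^2}{nH}.$$

*Recapture.* We have $0\le F\le41$ and $\mathbb E_\pi F=(\ell_0d_1+W)/\tau$. Given (8), equation (3) bounds the relative variance of $\bar F$ by $C/(nH)$. The mean of $1/|Y_j|$ has expectation $|D|/\tau$ and relative variance at most $C/n\le 2C/(nH)$.

For large $K$, each of these two means and $\ell_0d_1+\widehat W$ thus has relative error at most $\varepsilon/5$, except with probability $0.01$. The failure probabilities sum to less than $0.1$. ∎

### 8.2 The hard sources

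We use the following consequence of Friedman's theorem [13], proved for the pairing model in [14]. There is an absolute $\theta\in(0,1]$ such that the 4-regular multigraph obtained from a uniform pairing on $v$ vertices satisfies

$$\sum_{\{u,u'\}\text{ edge}}(f_u-f_{u'})^2\ge\theta\min_a\sum_u(f_u-a)^2\quad\text{for all }f,\tag{9}$$

with probability tending to one as $v\to\infty$. The pairing is simple with probability bounded away from zero. After decreasing $\theta$, a loopless 4-regular multigraph satisfying (9) therefore exists for every $v\ge8$; for bounded $v$, take a doubled cycle.

Let $b\ge4$ be a power of two and put $\Delta=d_1+b\log_2b$. Call a term of degree one a *singleton*. Assume that there are at most $\tau/2$ singletons, and that

$$\Delta\le c_0M\tag{10}$$

for a sufficiently small absolute constant $c_0$.

*Cells.* Fix a band $j\ge1$, and put $k=2^j$ and $\sigma=\sigma_j=4\max\{k,b\}$. A *cell* has $\sigma$ documents and $5\sigma/k$ *bundles*, each consisting of $\ell$ terms from the band. Its edges are placed in three steps.

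1. Split the documents into $2\sigma/k\ge8$ blocks of size $k/2$. Put on the blocks a loopless 4-regular multigraph satisfying (9). For each of its $4\sigma/k$ edges, place one *frame* bundle in the $k$ documents of the two end blocks.
2. Pair the documents into twins, one *outer* and one *inner*. Split the pairs into $\sigma/k$ groups of size $k/2$. Place one *movable* bundle in the $k$ documents of each group. Every document now has $5\ell$ terms.
3. Each term still needs $d_i-k<k$ documents. Process the terms in turn, using documents of the cell that do not contain the term and have received fewer than $10\ell$ terms in this step. At most $\sigma/2$ documents are full, and $k\le\sigma/4$ contain the term. So at least $k$ are available.

The terms of a cell have total degree between $5\ell\sigma$ and $10\ell\sigma$. Form as many cells as possible in each band, using terms in order of decreasing degree. The *leftover* terms of bands $j\ge1$ have total degree at most

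$$\sum_{1\le j\le\log_2d_1}10\ell\sigma_j\le80\ell\Delta.$$

By (10), the total number $M_0$ of documents in cells satisfies

$$M/25\le M_0\le M/5.$$

*Remaining terms.* Spread the singletons over all documents, at most $13\ell$ to each. They belong to the cell in which they are placed.

Take cells in order of construction, from the highest band down, until they contain at least $9\Delta$ documents. Call them *hosts* and the other cells *free*. A cell has at most $4\Delta$ documents, so the hosts have at most $13\Delta$.

Place the leftover terms in host documents, at most $10\ell$ to each. At most $8\Delta$ documents become full, so at least $d_1$ always remain available. The seed is the first term of the profile, which is leftover or belongs to the first host.

Fix all names and match orders. This *unlinked source* has term degrees exactly $\mathbf d$ and document lengths in $[5\ell,38\ell]$.

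*Linking.* In each cell choose $\sigma/b$ outer documents uniformly as *ports*. This number is a multiple of four and is at most half the number of outer documents. Match all ports uniformly at random.

When matched ports $x,y$ lie in different cells, exchange their movable bundles. Thus $y$ replaces $x$ in the match lists of the terms of $x$'s movable bundle, and conversely. Before linking these terms occur only in their own cell, and each port has one partner. The graph therefore remains simple, and no degree or length changes.

*The two worlds.* Let $0<\delta\le1/100$. Let $J$ be a nonempty set of bands, where band $j\in J$ has $N_j\ge1$ free cells.

- In world 0, link all the cells.
- In world 1, first delete $R_j=\lfloor\delta N_j\rfloor$ uniformly chosen free cells from each band $j\in J$, with their terms. Then link the remaining cells.

### 8.3 Relaxation time

**Lemma 1** *There is an absolute $C_0$ such that, in either world, the source is connected and has $t_{\rm rel}\le C_0b$ with probability at least $0.99$.*

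*Proof* Condition on the deleted cells. Removing edges only decreases $\mathcal E$, so we may bound it below using steps 1 and 2 alone. Write $\bar g_\Gamma$ for the mean of $g$ on a cell $\Gamma$.

For a block $u$, let $\bar g_u$ be its mean and $V_u$ its sum of squared deviations. A frame term on the edge $\{u,u'\}$ contributes

$$V_u+V_{u'}+\tfrac k4(\bar g_u-\bar g_{u'})^2.$$

Summing over frame terms and applying (9) gives

$$\ell\sum_\Gamma\sum_{x\in\Gamma}(g_x-\bar g_\Gamma)^2\le\frac2\theta\,\mathcal E(g).\tag{11}$$

Let $\{x,y\}$ be matched ports in different cells, and let $x'$ be the inner twin of $x$. After linking, $x'$ and $y$ share a movable bundle. The pairs arising in this way within one bundle are disjoint. Hence

$$\ell\sum_{\{x,y\}}(g_{x'}-g_y)^2\le2\mathcal E(g).$$

Now write

$$\bar g_{\Gamma(x)}-\bar g_{\Gamma(y)}=(\bar g_{\Gamma(x)}-g_{x'})+(g_{x'}-g_y)+(g_y-\bar g_{\Gamma(y)}).$$

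Each document appears for at most one matched pair. With (11), this gives

$$\ell\sum_{\{x,y\}}(\bar g_{\Gamma(x)}-\bar g_{\Gamma(y)})^2\le C\mathcal E(g).\tag{12}$$

Pairs within one cell contribute zero, so we may include them in this sum.

Group the ports of each cell into quadruples, independently of the matching. The matching is then a uniform 4-regular pairing on at least $M_0/(8b)\ge1/(200c_0)$ vertices. For small $c_0$, (9) holds with probability at least $0.99$.

Apply (9) to the function equal to $\bar g_\Gamma$ on the quadruples of $\Gamma$. By (12), some $a$ satisfies

$$\ell\sum_\Gamma\sigma_\Gamma(\bar g_\Gamma-a)^2\le Cb\,\mathcal E(g).$$

Adding (11) and using $|x|\le40\ell$ proves (4) with $t=C_0b$. This inequality also implies connectivity. ∎

### 8.4 The two worlds are hard to distinguish

Put $w_j=\sigma_j/M_0$ and

$$\beta=\sum_{j\in J}N_jw_j,\qquad\rho=\sum_{j\in J}w_j,\qquad\chi=\sum_{j\in J}N_jw_j^2.$$

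**Lemma 2** *There is an absolute $c_1>0$ with the following property. Suppose that a positive integer $z$ satisfies*

$$z\rho\le c_1,\qquad z\delta^2\big(\min\{\beta,1-\beta\}+z\chi\big)\le c_1.\tag{13}$$

*For any algorithm making at most $c_1bz$ queries, and any event $\mathcal A$ determined by its output, $\mathbb P_1(\mathcal A)\ge\mathbb P_0(\mathcal A)-0.1$.*

*Proof* Fix the algorithm's coins, and give it the entire unlinked source before deletion. Count queries are then unnecessary.

A *probe* of a document reveals whether it is a port and, if so, its partner. The probed document and any partner become *exposed*. A cell is *known* if it is a host or contains an exposed document.

Every term that may be queried is leftover or belongs to a known cell. The answer to $\mathrm{Fetch}(i,r)$ is determined by probing the $r$-th document in the unlinked list of $i$. It therefore suffices to treat algorithms that make $q\le c_1bz$ probes in known cells.

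Let $s_j$ be the number of known free cells in band $j$. Interrupt the run as soon as $z$ matched pairs are exposed, or $s_j>N_j/2$ for some $j\in J$.

*Conditional laws.* Given the transcript, the unexposed ports of each retained cell form a uniform subset of its unexposed outer documents. Their matching is also uniform.

In world 1, the total number of ports is the same for all possible deleted sets. The probability of a transcript thus depends on the deleted set only through the requirement that it avoid the known cells. Given the transcript, the deleted set is uniform subject to that requirement.

Consequently, the worlds differ only in the law of the partner's cell when a new port is found. In world 0 this law, $P$, is proportional to the number of other unexposed ports in each cell. In world 1 it is proportional to $P\psi$, where

$$\psi(\Gamma)=1-\frac{R_j}{N_j-s_j}$$

for an unknown free cell of band $j\in J$, and $\psi(\Gamma)=1$ otherwise.

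World 0 has $L=M_0/b$ ports, and world 1 has at least $0.99L$. Since $\rho\ge4/L$, (13) gives $z\le c_1L/4$. In either world, the partner therefore lies in a given cell $\Gamma$ with probability at most $2\sigma_\Gamma/M_0$. In particular,

$$\mathbb Es_j\le2zN_jw_j.\tag{14}$$

*Interruption is unlikely in world 0.* By (14), the probability that some $s_j$ exceeds $N_j/2$ is at most $4z\rho\le4c_1$.

A cell has $o=\sigma/2$ outer documents and $2o/b\le o/2$ ports. Each of the first $o/2$ probes of its unexposed outer documents finds a port with conditional probability at most $4/b$. Exposure of a partner removes a document and a port together, and cannot invalidate this bound.

If the cell is probed more often, it yields at most $2o/b$ further pairs. This is at most $4/b$ per probe already made there. The expected number of exposed pairs is thus at most $8q/b$. So the total probability of interruption is at most $12c_1$.

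*Divergence.* Before interruption, $\psi\ge1-2\delta\ge1/2$. The Kullback–Leibler divergence of one partner draw in world 1 from that in world 0 is at most its chi-square divergence, which is

$$\operatorname{Var}_P\psi/(\mathbb E_P\psi)^2\le4\operatorname{Var}_P\psi.$$

Let $\psi_0$ equal $1-\delta$ on all free cells of bands in $J$, and one elsewhere. Then

$$\operatorname{Var}_P\psi_0\le2\delta^2\min\{\beta,1-\beta\}.$$

Write $e_j=\delta N_j-R_j$, so that $e_j^2\le e_j\le\delta N_j$. Since $s_j\le N_j/2$,

$$(N_j-s_j)\Big(\frac{R_j}{N_j-s_j}-\delta\Big)^2=\frac{(\delta s_j-e_j)^2}{N_j-s_j}\le\delta^2s_j+2\delta.$$

On known free cells of bands in $J$, we have $\psi-\psi_0=\delta$. Adding their contribution gives

$$\mathbb E_P(\psi-\psi_0)^2\le4\sum_{j\in J}w_j(\delta^2s_j+\delta).$$

There are at most $z$ partner draws. By the chain rule and (14), the divergence between the laws of the stopped transcripts is at most

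$$Cz\big(\delta^2\min\{\beta,1-\beta\}+\delta^2z\chi+\delta\rho\big)\le Cc_1.$$

Apply Pinsker's inequality to the event that the run ends without interruption and $\mathcal A$ occurs. This gives

$$\mathbb P_1(\mathcal A)\ge\mathbb P_0(\mathcal A)-12c_1-\sqrt{Cc_1},$$

which proves the lemma for small $c_1$. ∎

From now on, let $b$ be the largest power of two not exceeding $t/C_0$, where $C_0\ge1$. For $t\ge C$ we have $b\ge4$ and $b\asymp t$.

**Lemma 3** *Assume (10) and (13). Suppose that the value of $X$ in world 1 is always at most $1-3\varepsilon$ times, or always at least $1+5\varepsilon$ times, its fixed value in world 0, where $\varepsilon\le1/2$. Then $Q_X\ge c\,tz$.*

*Proof* World 1 keeps the seed and loses at most a fraction $\delta$ of each band $j\ge1$. Each singleton is lost with probability at most $\delta$, so more than half are lost with probability at most $2\delta\le0.02$.

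By Lemma 1, the source belongs to $\mathcal C(\mathbf d,\ell,t)$ with probability at least $0.99$ in world 0, and at least $0.97$ in world 1.

Let $\mathcal A$ be the event that the output is within $1\pm\varepsilon$ of the world 0 value. No such output is correct in world 1. A correct algorithm therefore has $\mathbb P_0(\mathcal A)\ge0.74$ and $\mathbb P_1(\mathcal A)\le0.28$. By Lemma 2, its budget exceeds $c_1bz$. ∎

### 8.5 Proof of Theorem 2

Put $\eta=1/(\varepsilon^2n)$. The first inequality in (7) makes $\eta$ as small a constant as we wish. The other three give

$$H(n)\le\eta,\qquad nt/M\le\eta,\qquad t\ln t/M\le1/n\le\eta.$$

Thus $\Delta\le3\eta M$, and (10) holds.

Take $\delta=100\varepsilon$. Let $J$ consist of the bands $j\ge1$ that have a free cell and satisfy $2^j\le M/n$. We estimate the three quantities in (13).

First,

$$\rho\le\frac{4(2M/n+b\log_2b)}{M_0}\le\frac Cn.$$

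Second, the hosts contain at most $13\Delta$ documents. Terms in bands with $2^j>M/n$ have total degree at most $\tau h(n)$, so their cells contain at most $Mh(n)/5$ documents. Hence $1-\beta\le C\eta$. In particular, $\beta\ge1/2$ and $J$ is nonempty.

Third, for $j\in J$,

$$N_jw_j\le C\sum_{i\in\text{band }j}\frac{d_i}\tau,\qquad nw_j\le\frac{Cn(2^j+b)}M.$$

Every term $i$ in this band satisfies $n2^j/M\le\min\{1,np_i\}$. Therefore

$$n\chi\le C\big(h(n)+nt/M\big)\le C\eta.$$

Since $n\delta^2\eta=10^4$, condition (13) holds for $z=\lfloor c'n\rfloor$, with $c'$ a small absolute constant. For small $\varepsilon$ we have $z\ge c'n/2\ge1$.

World 1 loses a fraction at least $\delta\beta-\rho\ge\delta/4$ of the documents, because $\rho\le C\varepsilon^2$. Lengths lie in $[5\ell,40\ell]$, so it loses a fraction at least $\delta/32>3\varepsilon$ of the edges. Lemma 3 applies to both $|D|$ and $|E|$. The matching upper bound is Theorem 1. ∎

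### 8.6 Proof of Corollary 1

Here $M=\tau$. The hypotheses make $n=\min\{n^*,\varepsilon^{-1}\sqrt{\tau/t}\}$ satisfy (7), which gives the lower bound. In view of Theorem 1, it remains to give an algorithm of cost $O(\sqrt{t\tau}/\varepsilon)$.

Starting with the seed, count a term, fetch all its matches, and continue with a new term already seen. A term costs $1+d_i\le2d_i$ queries. By connectivity, after $q$ queries the counted terms form a set $S$ of known total degree $W\ge\min\{|E|,q/2\}$.

After $O(t\ln\tau)$ steps of burn-in, average $|x\cap S|/|x|$ and $1/|x|$ over $q$ steps. Their stationary means are $W/|E|$ and $|D|/|E|$. By (3), their relative variances are $O(t/q+t\tau/q^2)$.

Take $q=C\sqrt{t\tau}/\varepsilon$. The upper bound on $t$ ensures that $q$ dominates both $t/\varepsilon^2$ and the burn-in. Chebyshev's inequality completes the proof. ∎

### 8.7 Proof of Theorem 3

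The hypotheses allow us to assume that $N$ is large. We have $d_i\asymp A/(\alpha+i)$ and $\tau\asymp A\ln N$. In particular, there are at most $\tau/2$ singletons, and $M\ge N^{1-c}$.

*Documents and edges.* Put $\lambda=\ell/\alpha$ and $y=n\lambda/\ln N$. Then $p_1\asymp\lambda/\ln N$. For $4\le y\le N/\alpha$,

$$h(n)\asymp\frac1{\ln N}\sum_i\frac1{\alpha+i}\min\Big\{1,\frac{\alpha y}{\alpha+i}\Big\}\asymp\frac{\ln y}{\ln N}.$$

Thus $nH(n)\asymp(y/\lambda)(\lambda+\ln y)$.

Let $\Lambda=\lambda+\ln(1/\varepsilon)$ and take $y=\lambda/(\varepsilon^2\Lambda)$. Since $\lambda\ge1$, we have $\varepsilon^{-1}\le y\le\varepsilon^{-2}$, and hence $nH(n)\asymp\varepsilon^{-2}$. Because $H$ is nondecreasing, it follows that

$$n^*\asymp\frac{\ln N}{\varepsilon^2\Lambda}.$$

As $\Lambda\le2c\ln N$, this exceeds $C\varepsilon^{-2}$ when $c$ is small. The remaining conditions in (7) hold because $t$, $1/\varepsilon$ and $n^*$ are at most $N^{O(c)}$. Theorem 2 gives the first assertion.

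*Upper bounds for terms.* Under the stationary law of the term chain, $1/d_i$ has mean $1/\langle d\rangle$. For any thinning, its second moment divided by its squared mean is

$$\frac{|E|}{|T|^2}\sum_{i\in T}\frac1{d_i}\le C\ln N.$$

The seed has stationary probability at least $c/(\alpha\ln N)$, so $O(t\ln N)$ steps suffice for burn-in. By (3), the harmonic mean has relative error at most $\varepsilon/3$, with probability at least $0.9$, after $O(t\ln N/\varepsilon^2)$ steps.

Dividing the estimate of $|E|$ from Theorem 1 by this value estimates $|T|$. The cost has the same order, since $\Lambda\ge1$.

*Lower bounds for terms.* The terms with rank in $(N/8,N/4]$ have degree at least two, and their degrees lie in $[4A/(3N),8A/N)$. They occupy at most four bands. So some band $j\ge1$, with $2^j\le8A/N$, contains at least $N/40$ terms.

All terms in bands up to $j$ have total degree at most $16A\le C\tau/\ln N$. Condition (10) holds, and the higher bands contain most of the documents. The hosts therefore all come from higher bands.

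Take $J=\{j\}$ and $\delta=1000\varepsilon$. Then $\beta\le C/\ln N$. A cell has at most $20\ell b$ bundled terms. Hence $N_j\ge\varepsilon^{-2}$, and the free cells of band $j$ contain at least $N/80$ such terms.

Since $\rho=\beta/N_j\le\beta\varepsilon^2$ and $\chi=\beta\rho$, condition (13) holds with

$$z=\lfloor c'\varepsilon^{-2}\ln N\rfloor.$$

World 1 deletes at least $\delta N_j/2$ cells, and hence at least $6\varepsilon N$ terms. It deletes at most $8\delta\beta\tau\le\varepsilon\tau$ edges. Thus $|T|$ is multiplied by at most $1-6\varepsilon$, and $\langle d\rangle$ by at least

$$\frac{1-\varepsilon}{1-6\varepsilon}\ge1+5\varepsilon.$$

Lemma 3 gives $Q_{|T|},Q_{\langle d\rangle}\ge c\,t\ln N/\varepsilon^2$. ∎
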